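# A Sharp Error Floor for Finite-Group Canonicalization: Selector Ties, Sylow Subgroups, and Optimal Weighted Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

For a free action of a nontrivial finite group $G$ on a compact connected domain, every continuous approximate canonicalizer is known to satisfy $2\,\mathrm{Orb}+\mathrm{Inv}\ge\Delta$. Here Orb and Inv are the uniform orbit and invariance errors, and $\Delta$ is the orbit separation. We determine how far higher connectivity lowers the coefficient 2. Let $m=m(G)$ be the maximum of the Sylow orders of $G$, each doubled when the subgroup is not its own normalizer. On sufficiently highly connected compact free domains the coefficient becomes $\sqrt{2m/(m-1)}$, and no connectivity assumption guarantees a smaller one. The matching example is a continuous weighted frame with at most $m$ active poses, which exists for every free orthogonal action in every dimension. For $S_6$ it uses at most 18 of the 720 permutations at each input. The construction shows that the analog category of $G$ is exactly $m(G)-1$, closing a constant-factor gap left by Knudsen and Weinberger. On compact domains with stabilizers, $m$ poses still suffice if the orbit may be displaced by an arbitrarily small amount. For solvable groups, zero displacement can require all $|G|$ poses.

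## 1 Introduction

A learned canonicalizer often scores the poses of an input and returns the best one. Where scores tie, a continuous version has to blend poses, and the blend leaves the orbit. The worst error therefore depends on how many poses can be forced to tie at once.

Anonymous (2027) proves two quantitative results for free finite actions. Expected orbit error decays like $1/L$ under a Lipschitz budget $L$, while the uniform errors obey $2\,\mathrm{Orb}+\mathrm{Inv}\ge\Delta$ at every budget. The second bound uses only connectedness, which forces a two-way tie. Domains such as high-dimensional spheres and configuration spaces are highly connected and can force larger ties. We ask how much the floor then rises.

First, we identify the unavoidable tie multiplicity on highly connected free domains for every finite group. It equals the least size of a weighted frame that works in all dimensions. Second, we convert this number into a linear error floor whose two coefficients are optimal. Third, we show that one map can meet the optimal uniform guarantee and the $O(1/L)$ population bound together, and we describe what survives when the action has stabilizers.

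## 2 Related work

Canonicalization and frame averaging build invariant predictors from arbitrary backbones (Kaba et al., 2023; Puny et al., 2022). Dym et al. (2024) prove continuity obstructions and introduce continuous weighted frames. The sizes of their permutation frames grow with the input dimension.

The closest work is topological. Knudsen and Weinberger (2024) study the *analog category* $\mathrm{acat}(G)$. In our terms, $\mathrm{acat}(G)+1$ is the least size of a weighted frame on the universal free $G$-space $EG$. They show that it is at least $m(G)$ and at most three times the largest Sylow order. The role of Sylow subgroups and this lower bound are theirs. Karasev and Volovikov (2011) prove finite-dimensional theorems on tied maxima, with sharp genus computations for elementary abelian groups.

Null-homotopic equivariant self-maps of spheres go back to Conner and Floyd (1959). Avvakumov and Karasev (2021) and Avvakumov and Kudrya (2021) use them to remove all equivariant obstructions at once. The latter paper implies that a tie of a whole orbit is avoidable when $|G|$ is neither a prime power nor twice one. We adapt this device from spheres to skeleta of a simplex. We also borrow descending induction over $p$-subgroups from Oliver (1975), and the combination of Sylow transfers from Özaydin (1987).

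Our main new claim is the construction of size exactly $m(G)$ in Theorem 1(a), together with its consequences for canonicalization.

## 3 From selector ties to a sharp floor

Throughout, a nontrivial finite group $G$ acts orthogonally on a finite-dimensional Euclidean space $V$, and $K\subset V$ is nonempty and invariant. We call $K$ *free* if all its stabilizers are trivial. Define

$$m=m(G)=\max_P\ |P|\cdot\min\{2,[N_G(P):P]\},\qquad c_m=\sqrt{\frac{m-1}{2m}},\tag{1}$$

where $P$ ranges over the nontrivial Sylow subgroups. Then $2\le m\le|G|$.

Let $X_k$ be the set of probability vectors on $G$ with at most $k$ nonzero entries, with $G$ acting by left translation. A *weighted frame of size $k$* is a continuous equivariant map $w:K\to X_k$. For any continuous backbone $\phi$, the predictor $\sum_g w_g(x)\phi(g^{-1}x)$ is continuous and invariant, and uses at most $k$ evaluations of $\phi$. The identity backbone gives the relaxation

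$$f_w(x)=\sum_{g\in G}w_g(x)\,g^{-1}x.$$

**Theorem 1 (Exact frame size).**

*(a) Every free $K$ has a weighted frame of size $m(G)$.*

*(b) There is an integer $n(G)$ such that no $n(G)$-connected free $K$ has a weighted frame of size $m(G)-1$. If the maximum in (1) is attained at an elementary abelian subgroup, one may take $n(G)=4m^2$.*

For (a), we construct an equivariant self-map of $X_m$ that is null-homotopic as an ordinary map. We first make it vanish on the mod-$p$ homology of the fixed set of each nontrivial $p$-subgroup, from the largest down. At each step, an iterate of the map agrees $p$-locally with a transfer, which can be cancelled on top-dimensional cells. The method applies even when a fixed set is a graph or a finite set. These two cases are what bring the size down to $2|P|$ and $|P|$. Appendix A contains all proofs.

**Corollary 1 (Analog category).** *The least $k$ admitting an equivariant map $EG\to X_k$ is $m(G)$. Equivalently, $\mathrm{acat}(G)=m(G)-1$.*

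**Corollary 2 (Selector ties).** *If $K$ is free and $n(G)$-connected, every continuous score $s:K\to\mathbb R$ has at least $m$ maximizers on some orbit. On every free $K$, some continuous score has at most $m$ maximizers on each orbit.*

For compact free $K$ and continuous $f:K\to V$, put

$$\mathrm{Inv}(f)=\sup_{x,g}\|f(gx)-f(x)\|,\qquad \mathrm{Orb}(f)=\sup_x d(f(x),Gx),\qquad \Delta=\min_{x,\ g\ne e}\|gx-x\|.$$

**Theorem 2 (Sharp uniform floor).** *Let $K$ be compact and free.*

*(a) If $K$ is $n(G)$-connected, every continuous $f:K\to V$ satisfies*

$$\sqrt{\frac{2m}{m-1}}\ \mathrm{Orb}(f)+\mathrm{Inv}(f)\ge\Delta.\tag{2}$$

*(b) For every weighted frame $w$ of size $m$, the map $f_w$ is exactly invariant and $d(f_w(x),Gx)\le c_m\operatorname{diam}(Gx)$ for all $x$.*

*(c) For every $G$ and $n\ge n(G)$, some representation contains a compact, smooth, $n$-connected free $K$ on which equality in (2) is attained both by a map with $\mathrm{Inv}=0$ and by a map with $\mathrm{Orb}=0$. Hence neither coefficient can be lowered.*

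For $m=2$, (2) is the inequality of Anonymous (2027). In general it raises that paper's floor $\Delta/3$ for $\max\{\mathrm{Orb},\mathrm{Inv}\}$ to $c_m\Delta/(1+c_m)$, which tends to $(\sqrt2-1)\Delta$ as $m$ grows.

**Scope of the floor.** Inequality (2) holds at every Lipschitz budget and for every architecture, but it assumes more than connectedness. Its sharpness is over the class of domains in (a), for ambient-valued maps. On a particular such domain, the best error of an exactly invariant map lies between $c_m\Delta$ and $c_m\max_x\operatorname{diam}(Gx)$.

## 4 Localization and stabilizers

The uniform guarantee is compatible with the population rate.

**Theorem 3 (Localized optimal frames).** *Let $K$ be compact and free. There are $C,L_0>0$, depending only on $K$ and the action, with the following property. For every Borel probability measure $\mu$ on $K$ and every $L\ge L_0$, some weighted frame $w$ of size $m$ has $\mathrm{Lip}(f_w)\le L$ and*

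$$\mu\{x: w(x)\text{ has more than one nonzero entry}\}\le C/L.$$

This $f_w$ satisfies Theorem 2(b) everywhere and has expected orbit error $O(1/L)$, without any density assumption. The order $1/L$ cannot be improved in general, by Theorem 2 of Anonymous (2027).

To allow stabilizers, we weight poses rather than group elements. A *pose family with tolerance $\varepsilon$* assigns to each $x\in K$ a probability measure $\nu_x$ supported on a single orbit within distance $\varepsilon$ of $Gx$. We require that $\nu_{gx}=\nu_x$, and that $x\mapsto\int\phi\,d\nu_x$ be continuous for every continuous $\phi$ on $V$. The *size* of the family is the largest number of atoms of any $\nu_x$.

**Theorem 4 (Stabilizers).**

*(a) Every compact $K$, free or not, has a pose family of size at most $m(G)$ for every tolerance $\varepsilon>0$. Its mean $f$ is continuous and invariant, with $d(f(x),Gx)\le c_m\operatorname{diam}(Gx)+3\varepsilon$.*

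*(b) If $G$ is solvable and $K$ is the unit ball in two copies of the regular representation, every pose family with tolerance zero has size $|G|$.*

## 5 Worked groups

Table 1 evaluates (1). Its first four groups occur in the experiments of Anonymous (2027).

| Group | Symmetry | Order | Earlier upper bound | $m(G)$ |
|---|---|---|---|---|
| $C_2$ | Quaternion sign | 2 | 2 | 2 |
| $C_4$ | Quarter turns | 4 | 4 | 4 |
| $S_4$ | Oriented eigenframes | 24 | 24 | 8 |
| $S_6$ | Six unordered blocks | 720 | 48 | 18 |
| $A_5$ | Icosahedral rotations | 60 | 15 | 10 |
| $C_{360}$ | Cyclic shifts | 360 | 27 | 18 |

Table 1: **Dimension-independent frame sizes for free actions.** The earlier bound is the smaller of the group order and three times the largest Sylow order.

In $S_6$, the Sylow subgroups have orders 16, 9 and 5, and only the first is self-normalizing. The maximum 18 is attained at $C_3\times C_3$. The space of six distinct points in $\mathbb R^d$ is $(d-2)$-connected, so its least frame size is exactly 18 for all $d\ge1298$.

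## 6 Implications for design

We have $m(G)=|G|$ exactly when $|G|$ is a prime power or twice one. For these groups, full averaging already attains the least uniform error among invariant maps on the domains of Theorem 2(c). For all other groups, $m(G)\le2|G|/3$ and full averaging is strictly suboptimal there.

Tolerance also matters. For two-channel signals of length 360 in the unit ball, a continuous shift-invariant blend of exact shifts must use all 360 at some input. Any positive tolerance reduces the requirement to at most 18.

## 7 Limitations and open directions

Frame size counts backbone evaluations and omits the cost of computing the weights. Our construction gives no efficient algorithm and no useful bound on $L_0$. For general Sylow subgroups we obtain $n(G)$ by compactness, without an explicit value. Theorem 2 determines the optimal linear inequality, but not the whole attainable region of error pairs. The least size at tolerance zero for nonsolvable groups is also left open.

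## 8 Conclusion

On highly connected compact free domains, the single integer $m(G)$ gives the unavoidable tie multiplicity, the least weighted-frame size, and the optimal coefficient in the uniform error floor.

## AI Use Statement

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## References

Anonymous. Stable approximate canonicalization: Stability obstructions, selector ambiguity, and data-dependent trade-offs. Submission to ICLR, 2027.

S. Avvakumov and R. Karasev. Envy-free division using mapping degree. *Mathematika*, 67, 2021.

S. Avvakumov and S. Kudrya. Vanishing of all equivariant obstructions and the mapping degree. *Discrete & Computational Geometry*, 66, 2021.

K. S. Brown. *Cohomology of Groups*. Springer, 1982.

P. E. Conner and E. E. Floyd. On the construction of periodic maps without fixed points. *Proceedings of the AMS*, 10:354–360, 1959.

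A. Dold. Simple proofs of some Borsuk–Ulam results. *Contemporary Mathematics*, 19, 1983.

N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. In *ICML*, 2024.

S.-O. Kaba, A. K. Mondal, Y. Zhang, Y. Bengio, and S. Ravanbakhsh. Equivariance with learned canonicalization functions. In *ICML*, 2023.

R. Karasev and A. Volovikov. Configuration-like spaces and coincidences of maps on orbits. *Algebraic & Geometric Topology*, 11, 2011.

B. Knudsen and S. Weinberger. On the analog category of finite groups. arXiv:2411.14958, 2024.

R. Oliver. Fixed-point sets of group actions on finite acyclic complexes. *Commentarii Mathematici Helvetici*, 50, 1975.

R. Oliver. A proof of the Conner conjecture. *Annals of Mathematics*, 103, 1976.

M. Özaydin. Equivariant maps for the symmetric group. Preprint, University of Wisconsin–Madison, 1987.

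O. Puny, M. Atzmon, E. J. Smith, I. Misra, A. Grover, H. Ben-Hamu, and Y. Lipman. Frame averaging for invariant and equivariant network design. In *ICLR*, 2022.

T. tom Dieck. *Transformation Groups*. De Gruyter, 1987.

## A Core proofs

A $G$-map is a continuous equivariant map. A $G$-complex is a CW complex whose cells are permuted by $G$, with each cell fixed pointwise by its stabilizer. We write $Y^R$ for the fixed set of a subgroup $R$.

### A.1 A trace criterion

An endomorphism of a $\mathbb ZS$-module $M$ is an *$S$-trace* if it equals $\sum_{s\in S}s\alpha s^{-1}$ for some additive map $\alpha:M\to M$.

**Lemma 1 (Iterates become traces).** *Let $S$ be a finite $p$-group. Let $Y$ be a finite $S$-complex whose reduced integral homology is a free abelian group $M$ concentrated in degree $d$. Let $h:Y\to Y$ be an $S$-map. Suppose that for every nontrivial $R\le S$, the set $Y^R$ is nonempty and $h$ induces zero on $\widetilde H_*(Y^R;\mathbb F_p)$. Then $h_*^k:M\to M$ is an $S$-trace for all large $k$.*

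*Proof.* We may assume that $S\ne1$ and, after an equivariant homotopy, that $h$ is cellular. Put $Y'=\bigcup_{R\ne1}Y^R$. Since $Y^R\cap Y^{R'}=Y^{\langle R,R'\rangle}$, intersecting one of these sets with a union of $j$ of them gives another union of at most $j$ of them. Nilpotence passes to the middle term of an exact sequence. Mayer–Vietoris and induction on $j$ therefore show that $h$ acts nilpotently on $\widetilde H_*(Y';\mathbb F_p)$.

For $Z\in\{Y,Y'\}$ and $N\in\{M,M/pM\}$, let $\mathcal H^*(Z;N)$ be the Tate cohomology of $S$ with coefficients in the bounded complex $\operatorname{Hom}_{\mathbb Z}(\widetilde C_*(Z),N)$, where $\widetilde C_*$ denotes augmented cellular chains (Brown, 1982, VII.10). There is a natural spectral sequence with finitely many nonzero rows,

$$\widehat H^i\big(S;\widetilde H^j(Z;N)\big)\Longrightarrow\mathcal H^{i+j}(Z;N).\tag{A.1}$$

For $Z=Y$ and $N=M$ it has one row. Hence

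$$B:=\mathcal H^d(Y;M)=\widehat H^0(S;\operatorname{End}_{\mathbb Z}M).$$

This is the group of equivariant endomorphisms of $M$ modulo $S$-traces. It is a finite $p$-group, and $h^*$ acts on it by precomposition with $h_*$.

The action on $Y\setminus Y'$ is free. The relative cochain modules are thus coinduced and have zero Tate cohomology, so restriction identifies $B$ with $\mathcal H^d(Y';M)$. The sequence $0\to M\xrightarrow{p}M\to M/pM\to0$ then gives an injection

$$B/pB\hookrightarrow\mathcal H^d(Y';M/pM)$$

that commutes with $h^*$. By the first paragraph and (A.1), $h^*$ is nilpotent on the right side. Some power of $h^*$ therefore maps $B$ into $pB$, so $h^*$ is nilpotent on $B$. Apply this to the class of the identity of $M$. □

### A.2 A null-homotopic equivariant self-map

**Proposition 1.** *If $m=m(G)<|G|$, there is a $G$-map $h:X_m\to X_m$ that is null-homotopic as an ordinary map.*

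*Proof.* Here $m\ge3$, since $m=2$ forces $|G|=2$. Barycentric subdivision makes $X=X_m$ a $G$-complex. A vector is fixed by $Q\le G$ exactly when it is constant on the cosets $Qg$. So $X^Q$ is the $d_Q$-skeleton of a simplex, where

$$d_Q=\lfloor m/|Q|\rfloor-1.$$

It has dimension $d_Q$ and is $(d_Q-1)$-connected. It is nonempty whenever $Q$ has prime-power order. We use two consequences.

1. *Every $G$-map from an invariant subcomplex of $X$ to $X$ extends equivariantly to $X$.* A cell with stabilizer $R$ has dimension at most $d_R$, and its boundary maps into the $(d_R-1)$-connected space $X^R$. Extend one orbit of cells at a time.
2. *The $d_Q$-cells of a nonempty $X^Q$ have stabilizer exactly $Q$.* If $R$ properly contains $Q$, then $|R|\ge2|Q|$ and hence $d_R<d_Q$.

Say that a $G$-map *kills* a nontrivial $p$-subgroup $R$ if it induces zero on $\widetilde H_*(X^R;\mathbb F_p)$. This property passes to conjugates of $R$ and to positive iterates of the map. List the conjugacy classes of subgroups of prime-power order by nonincreasing order, ending with the trivial group. Start with $h=\mathrm{id}$. Suppose $h$ kills all classes before that of $Q$, and put $Y=X^Q$ and $d=d_Q$.

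Let $A$ be the union of the $X^R$ with $R$ in an earlier class or conjugate to $Q$. If a $d$-cell of $Y$ lies in one of these $X^R$, fact 2 gives $R\le Q$, so $R=Q$. We will replace $h$ by an iterate and alter $h|_A$ only in the interiors of these cells and their translates. They are maximal cells of $A$, and the earlier classes remain killed. Fact 1 then extends the altered map to $X$.

*Case $d=0$.* Now $m<2|Q|$, so $Q\neq1$, and (1) forces $Q$ to be a self-normalizing Sylow subgroup. Fix $y_0\in Y$ and set $h(gy)=gy_0$ for $y\in Y$ and $g\in G$. If $gy=g'y'$, fact 2 shows that $g^{-1}g'$ normalizes $Q$. It then lies in $Q$ and fixes $y_0$, so the definition is consistent. The new map is constant on $Y$ and kills $Q$.

*Case $d\ge1$.* The group $W=N_G(Q)/Q$ acts on $Y$, freely on its $d$-cells. The reduced homology of $Y$ is the group $M\subset C_d(Y)$ of $d$-cycles.

Suppose $Q$ is a nontrivial $p$-group, and let $S$ be a Sylow $p$-subgroup of $W$. Each nontrivial subgroup of $S$ is $R/Q$ for a $p$-group $R$ that has already been killed, and $Y^{R/Q}=X^R$. By Lemma 1, after replacing $h$ by an iterate, $h_*:M\to M$ is an $S$-trace. Since $h_*$ commutes with $W$, summing over cosets shows that $[W:S]h_*$ is a $W$-trace. Choose a multiple $u$ of $[W:S]$ with $u\equiv1\pmod p$. Then, for some additive $\alpha$,

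$$u\,h_*=\sum_{a\in W}a\alpha a^{-1}.\tag{A.2}$$

If $Q=1$, apply the same argument at every prime dividing $|G|$, using a common iterate. The Sylow indices have greatest common divisor one, so (A.2) holds with $u=1$.

The quotient $C_d(Y)/M$ embeds in $C_{d-1}(Y)$ and is free abelian. Thus $\alpha$ extends to an additive map $\widetilde\alpha:C_d(Y)\to M$. Put $\beta=\sum_{a\in W}a\widetilde\alpha a^{-1}$. This map is $W$-linear and restricts to $u h_*$ on $M$.

Choose one oriented $d$-cell $\sigma$ from each $W$-orbit. The Hurewicz map $\pi_d(Y)\to M$ is onto, including when $d=1$. Alter $h$ inside $\sigma$ by pinching off a sphere and mapping it to $Y$ with homology class $-\beta(\sigma)$. Make the corresponding change on every translate. This is consistent because $\sigma$ has stabilizer $Q$, its image lies in $X^Q$, and its translates inside $Y$ are exactly its $W$-translates.

On a cycle $z$, the new map induces $h_*z-\beta(z)=(1-u)h_*z$. If $Q\ne1$, this vanishes on $\widetilde H_*(Y;\mathbb F_p)=M/pM$, so $Q$ is killed.

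At the final step $Q=1$, the new map is zero on $H_{m-1}(X;\mathbb Z)$. The space $X$ is homotopy equivalent to a wedge of spheres of dimension $m-1\ge2$. By the Hurewicz theorem the map is null-homotopic. □

### A.3 The exact frame size

*Proof of Theorem 1(a).* If $m=|G|$, use uniform weights. Otherwise take $h$ from Proposition 1, and let $Z$ be any finite-dimensional free $G$-complex. Its 0-skeleton has a $G$-map to $X_m$. Given a $G$-map $w$ on its $j$-skeleton, $h\circ w$ is null-homotopic on the boundary of each $(j+1)$-cell. Extend $h\circ w$ over one cell in each orbit, and then by equivariance. After finitely many steps we have a $G$-map $Z\to X_m$.

The set of points of $V$ with trivial stabilizer is open, and its quotient is a smooth manifold. Lifting a triangulation of the quotient makes this set a finite-dimensional free $G$-complex. It contains $K$. □

Fix a model of $EG$ with finite skeleta $E_n$.

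**Lemma 2 (Passage to the limit).** *Let $k\ge3$. If every $E_n$ has a $G$-map to $X_k$, so does $EG$.*

*Proof.* The finite complex $X_k$ is simply connected, so its homotopy groups are finitely generated by Serre's theorem. Let $\mathcal A_n$ be the set of $G$-homotopy classes of $G$-maps $E_n\to X_k$ that extend to $E_{n+1}$. Each $\mathcal A_n$ is nonempty, and $\mathcal A_1$ is a single point.

For $n\ge2$, two classes with the same restriction to $E_{n-1}$ have representatives that agree there. Their difference cochain is a cocycle because both extend. If it is a coboundary, they are $G$-homotopic (tom Dieck, 1987, II.3). So the fibers of $\mathcal A_n\to\mathcal A_{n-1}$ have at most $|H^n(G;\pi_nX_k)|<\infty$ elements. König's lemma gives a compatible sequence of classes, and equivariant homotopy extension gives compatible representatives. □

We use the following result of Knudsen and Weinberger (2024). *If there is a $G$-map $EG\to X_k$ and $P$ is a Sylow subgroup, then $k\ge|P|$. If $P$ is not self-normalizing, then $k\ge2|P|$.* In our notation, $k\ge m$.

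*Proof of Corollary 1.* The lower bound was just stated. The upper bound is immediate if $m=|G|$. Otherwise it follows from the proof of Theorem 1(a) and Lemma 2. □

*Proof of Theorem 1(b).* First suppose that the maximum in (1) is attained at an elementary abelian $p$-group $P$. Assume that $K$ is $4m^2$-connected and that $w:K\to X=X_{m-1}$ is a $G$-map. Write $H_P^*$ for Borel cohomology with $\mathbb F_p$ coefficients. Then $H_P^*(K)=H^*(BP)$ in degrees at most $4m^2$. The quotient $\mathcal R$ of $H^*(BP)$ by its nilpotent elements is a polynomial ring.

Let $\theta$ be the product of the first Chern classes of the nontrivial complex characters of $P$. It has degree $2(|P|-1)$, is nonzero in $\mathcal R$, and restricts to zero on every proper subgroup. Since $m-1<2|P|$, the set $X^P$ is either empty or consists of the uniform vectors on the cosets $Pg$. Its complement deformation retracts equivariantly onto a $P$-complex of dimension at most $m-2$ with no fixed points. The class $\theta$ annihilates the relative Borel cohomology of consecutive skeleta of that complex, so $\theta^{m-1}$ vanishes on $X\setminus X^P$. By excision,

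$$\theta^{m-1}=\sum_{v\in X^P}b_v\quad\text{in }H_P^*(X),$$

where $b_v$ comes from $H_P^*(X,X\setminus\{v\})$.

Some $w^*b_v$ is therefore nonzero in $\mathcal R$. In particular $X^P\ne\emptyset$, so $m=2|P|$ and there is $a\in N_G(P)\setminus P$. This element moves $v$, so the conjugate class $a^*b_v$ is supported at a different point and $b_v\cdot a^*b_v=0$. The product has degree less than $4m^2$. But $a^*$ commutes with $w^*$ and acts as an automorphism of the integral domain $\mathcal R$, so the pullback of the product is nonzero. This is a contradiction.

If $m\le3$, then $G$ is $C_2$ or $C_3$, which the preceding case covers. If $m\ge4$, Lemma 2 and the bound of Knudsen and Weinberger give an $n$ such that $E_{n+1}$ has no $G$-map to $X_{m-1}$. Every $n$-connected $G$-space receives a $G$-map from $E_{n+1}$, by extension over free cells. Take $n(G)=n$. □

### A.4 Ties and the uniform floor

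For a score $s$, let $s_{(1)}(x)\ge s_{(2)}(x)\ge\cdots$ be the values $s(g^{-1}x)$ in decreasing order. These functions are continuous and invariant.

*Proof of Corollary 2.* If every orbit has fewer than $m$ maximizers, then $s_{(1)}>s_{(m)}$ everywhere. Normalizing the weights $(s(g^{-1}x)-s_{(m)}(x))_+$ gives a frame of size $m-1$, contrary to Theorem 1(b).

Conversely, for a frame $w$ of size $m$, the score $s=w_e$ satisfies $s(g^{-1}x)=w_g(x)$. It has at most $m$ maximizers on each orbit. □

*Proof of Theorem 2.* (a) Apply Corollary 2 to the continuous score $s(y)=-d(y,f(Gy))$. We obtain distinct points $y_1,\dots,y_m$ of an orbit $Gx$, and points $z_i\in f(Gx)$, with

$$\|y_i-z_i\|=d(Gx,f(Gx))\le\mathrm{Orb}(f).$$

On $m$-tuples of vectors, consider the seminorm given by

$$\sigma(y)^2=\frac1m\sum_i\|y_i-\bar y\|^2=\frac1{2m^2}\sum_{i,j}\|y_i-y_j\|^2,$$

where $\bar y$ is the mean. Then

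$$c_m\Delta\le\sigma(y)\le\sigma(y-z)+\sigma(z)\le\mathrm{Orb}(f)+c_m\mathrm{Inv}(f),$$

which is (2).

(b) Equivariance of $w$ makes $f_w$ invariant. If $b=\sum_iw_iy_i$ is a convex combination of at most $m$ points of an orbit of diameter $D$, then

$$\min_i\|b-y_i\|^2\le\sum_iw_i\|b-y_i\|^2=\frac12\sum_{i,j}w_iw_j\|y_i-y_j\|^2\le\frac{D^2}{2}\Big(1-\sum_iw_i^2\Big)\le c_m^2D^2.\tag{A.3}$$

(c) Take the Stiefel manifold $K=\{x\in\mathbb R^{N\times|G|}:x^\top x=I\}$ with $N\ge n+|G|+1$. It is $n$-connected. Index the columns by $G$ and permute them by left multiplication. Every $g\ne e$ moves every column, so $\|gx-x\|_F^2=2|G|$. Thus $K$ is free and every orbit has diameter $\Delta$.

By Theorem 1(a) and parts (a) and (b), some $f_w$ has $\mathrm{Inv}=0$ and $\mathrm{Orb}=c_m\Delta$. The identity has $\mathrm{Orb}=0$ and $\mathrm{Inv}=\Delta$. □

### A.5 Localization

*Proof of Theorem 3.* Let $s^0=w^0_e$ for a frame $w^0$ of size $m$. Then $s^0_{(1)}-s^0_{(m+1)}\ge1/m$, where the $(m+1)$-st value is $-\infty$ if $m=|G|$. Choose a Lipschitz function $s^1$ within $1/(8m)$ of $s^0$. Put $R=\max_K\|x\|$, and draw $\xi$ uniformly from the centered ball of radius $1/(8mR)$ in $V$. The score

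$$s(x)=s^1(x)+\langle\xi,x\rangle$$

is $\Lambda$-Lipschitz for a constant $\Lambda$ independent of $\xi$. It satisfies $s_{(1)}-s_{(m+1)}\ge1/(2m)$.

For $0<t\le1/(2m)$, define

$$a_g(x)=\Big(1-\frac{s_{(1)}(x)-s(g^{-1}x)}{t}\Big)_+,\qquad w_g=\frac{a_g}{\sum_{g'}a_{g'}}.$$

The gap ensures that $w$ is a frame of size $m$. Each $a_g$ is $2\Lambda/t$-Lipschitz and the denominator is at least one. Hence $\mathrm{Lip}(f_w)\le1+4R|G|\Lambda/t\le A/t$ for a constant $A$.

If two weights are positive at $x$, then $|s(g^{-1}x)-s(g'^{-1}x)|<t$ for some $g\ne g'$. For fixed $x,g,g'$, this confines $\xi$ to a slab of width at most $2t/\Delta$. So the probability of two positive weights is at most $A't$, with $A'$ independent of $x$. By Fubini's theorem, for some $\xi$ the set of such $x$ has $\mu$-measure at most $A't$. Take $t=A/L$, $L_0=2mA$ and $C=AA'$. □

### A.6 Stabilizers

*Proof of Theorem 4(a).* If $m=|G|$, use the uniform measure on $Gx$. Otherwise let $T$ be the mapping telescope of a cellular map $h$ from Proposition 1. It is a finite-dimensional $G$-complex, and it is contractible because $h$ is null-homotopic. Each finite stage $T_j$ has a $G$-map $r_j:T_j\to X_m$, obtained by retracting to its last copy of $X_m$.

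We use the Conner conjecture (Oliver, 1976) in this form: *the quotient of a contractible finite-dimensional $H$-complex by the finite group $H$ is contractible.* Thus $T/H$ is contractible for every $H\le G$.

Enclose $K$ in an invariant convex polytope $B$. Subdivide it barycentrically until the mesh is below $\varepsilon/2$. No two vertices of a simplex then lie in the same orbit. So the open star of a simplex $\tau$ meets its translate by $g$ only when $g$ lies in the stabilizer $G_\tau$. Define

$$C(\tau)=\big((G\cdot\operatorname{st}\tau)\times T\big)/G\ \cong\ (\operatorname{st}\tau\times T)/G_\tau.$$

The star contracts equivariantly to the barycenter of $\tau$, so $C(\tau)\simeq T/G_\tau$ is contractible. Also $C(g\tau)=C(\tau)$, and $C(\tau')\subset C(\tau)$ when $\tau\subset\tau'$.

Subdivide once more. By induction over orbits of simplices, construct an invariant continuous map $\psi:B\to(B\times T)/G$ that sends the simplex indexed by $\tau_0\subset\dots\subset\tau_i$ into $C(\tau_0)$. Each extension exists because the boundary already maps into that contractible set. For $x$ in this simplex, $\psi(x)=[y,z]$ with $y\in\operatorname{st}\tau_0$, and hence $\|x-y\|\le\varepsilon$.

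By compactness, $\psi$ takes values in $(B\times T_j)/G$ for some $j$. Put

$$\nu_x=\sum_g r_j(z)_g\,\delta_{g^{-1}y},\qquad[y,z]=\psi(x).$$

Equivariance of $r_j$ makes this independent of the representative. It is a pose family of size at most $m$. The bound on its mean follows from (A.3) and $\operatorname{diam}(Gy)\le\operatorname{diam}(Gx)+2\varepsilon$. □

*Proof of Theorem 4(b).* Choose a series $G=G_0\triangleright G_1\triangleright\dots\triangleright G_\ell=1$ with prime indices. We find points $x_i$ in the open unit ball, with stabilizer exactly $G_i$, such that $\nu_{x_i}$ charges every point of $Gx_i$. The point $x_\ell$ then proves the claim. Start with $x_0=0$.

Given $x=x_i$, write $H=G_i$, $H'=G_{i+1}$, $p=[H:H']$ and $r=[G:H]$. Let $g_1,\dots,g_r$ represent $G/H$. Let $U$ be the orthogonal complement of $V^H$ in $V^{H'}$. It has dimension $2r(p-1)$, and $H/H'\cong C_p$ acts freely on $U\setminus\{0\}$.

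Let $v$ range over a sufficiently small centered sphere in $U$. Then $x+v$ has stabilizer $H'$. Its orbit consists of $r$ clusters $g_jH(x+v)$, each with $p$ points. By continuity of $\nu$ at $x$, every cluster has positive $\nu_{x+v}$-mass.

The orbit points stay uniformly separated as $v$ ranges over the sphere, so the functions

$$F_j(v)=\nu_{x+v}(\{g_j(x+v)\})$$

are continuous. Invariance of $\nu$ gives $F_j(av)=\nu_{x+v}(\{g_ja(x+v)\})$ for $a\in H$.

Subtract from each vector $(F_j(av))_{a\in H/H'}$ its mean. This defines a $C_p$-map to a representation of dimension $r(p-1)$ that is free away from zero. Dold's theorem (1983) says that there is no equivariant map from a free $C_p$-sphere to one of smaller dimension, so our map vanishes at some $v$. At that $v$, the positive mass of each cluster is divided equally among its $p$ points. Take $x_{i+1}=x+v$. □
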